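\documentclass[12pt]{elsarticle}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newproof{proof}{Proof}
\newdefinition{note}{Note}

\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\begin{frontmatter}

\title{Lower bounds for minimizing individual discrete convic functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Veselov, Gribanov, Zolotykh and Chirkov showed that a discrete convic function on the integer points of an $n$-dimensional ball of radius $\rho$ can be minimized with $2^{O(n^2\log n)}\log\rho$ comparisons at integer points. The known exponential lower bound comes from specially built functions. It leaves room for an algorithm that is correct on the whole class and fast on ordinary inputs. We prove lower bounds that exclude this for several kinds of inputs, in each case for a sufficiently large ball. On \emph{every} positive definite quadratic function without ties, every correct deterministic algorithm makes at least $3^n-1$ comparisons, and for each such function some correct algorithm makes exactly this number. \emph{Every} convic function on $\RR^n$ whose sublevel sets are bounded and whose minimum points form a null set needs $2^{\Omega(n)}$ comparisons on a random affine lattice, with probability $1-2^{-\Omega(n)}$. The exceptional lattices cannot be removed: for $n\ge4$ we construct a strictly convex function without ties whose minimum over $\ZZ^n$ is certified by $2n+4$ comparisons.
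\end{abstract}

\end{frontmatter}

\section{Introduction}

The cost of minimizing a convex or quasiconvex function over integer points depends on the oracle that presents the function. One of the weakest oracles only compares the values at two integer points. In \cite{JOGO}, Chirkov et al.\ introduced a class suited to comparisons, now called the discrete convic functions. They proved that minimizing such a function on the cube $[-r,r]^n$ takes at least $3^{n-1}\log(2r-1)$ comparisons in the worst case. In \cite{VGZC}, Veselov, Gribanov, Zolotykh and Chirkov gave an algorithm for the ball of radius $\rho$ that makes $2^{O(n^2\log n)}\log\rho$ comparisons, all at integer points. They observed that integer linear programming reduces to this problem. In \cite{AH}, Ari and Hildebrand applied the algorithm to quadratic functions.

The lower bound of \cite{JOGO} concerns a family of functions designed for the purpose, and says nothing about the inputs met in these applications. So one could hope to improve the algorithm of \cite{VGZC} in such a way that it stays correct on all discrete convic functions, but stops early on a quadratic function or on a typical integer program.

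With a subgradient oracle, early stopping is often possible. Optimality can always be certified by at most $2^n$ points with their subgradients \cite{BOW,BCCWW}, and for a maximum of $k$ affine functions at most $k$ points are needed. In \cite{LLPW}, Larson, Leyffer, Palkar and Wild considered convex functions that can only be evaluated at integer points. In their experiments optimality was often hard to certify already for $n\ge5$. We know of no lower bound for the comparison oracle that applies to all quadratic functions, or to an arbitrary function on a typical lattice.

Here we obtain such bounds. Let $C_\rho(f)$ be the least number of comparisons made on the input $f$ by a deterministic algorithm that is correct for all discrete convic functions on the ball. The algorithm may be tailored to $f$. For sufficiently large $\rho$, depending on $f$, we prove the following.

\begin{enumerate}
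\item[1)] If $f$ is a positive definite quadratic function without ties, then $C_\rho(f)=3^n-1$ (Theorem~\ref{th_quad}). The points that must be examined are the integer points of the Voronoi cell dilated by the factor $3$ about the real minimum point.

\item[2)] If $f$ is smooth and strongly convex with condition number at most $2$ in some Euclidean norm, then $C_\rho(f)\ge2^n-1$. For condition number $\kappa$, the mean of $C_\rho$ over the translates of $f$ is at least $(1+\kappa^{-1/2})^n-1$. The mean is also exponential for quasiconvex polynomials of fixed degree with bounded sublevel sets (Theorem~\ref{th_shift}).

\item[3)] Let a convic function on $\RR^n$ have bounded sublevel sets and a null set of minimum points. Then its restriction $f$ to a random affine lattice has $C_\rho(f)\ge2^{\Omega(n)}$ with probability $1-2^{-\Omega(n)}$ (Theorem~\ref{th_rand}). The constants do not depend on the function.

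\item[4)] For $n\ge4$ there is a strictly convex $f$ without ties for which $C_\rho(f)\le2n+4$. No discrete convic function has $C_\rho(f)<n$ (Theorem~\ref{th_ex}).
\end{enumerate}

Up to a constant factor, the lower bounds in 1)--3) hold for randomized algorithms as well. They also hold for comparison algorithms that are required to be correct only on convex functions.

By 1), any algorithm for the problem of \cite{VGZC} spends at least $3^n-1$ comparisons on each generic instance of the closest vector problem. For comparison, that problem has a randomized $2^{n+o(n)}$-time algorithm \cite{ADS}. By 3), the restriction to integer queries, which is the main feature of \cite{VGZC}, can raise the cost of an input from linear to exponential; see Note~\ref{note_simplex}. We do not improve the worst-case bound of \cite{JOGO}. In particular, our bounds have no factor $\log\rho$, and 1) shows that for an individual quadratic function there is none.

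The lower bounds use the standard sensitivity argument: we count the points whose value can be lowered without leaving the class. This is in the spirit of the resolving sets of \cite{JOGO}. The work lies in finding many such points for a function that we do not get to choose. For 1) and 2) we take the minimum points of the cosets of a dilated lattice. This recalls Voronoi's description of the relevant vectors by cosets modulo $2$. For 3) we use a bound on half-space depth due to Brazitikos, Giannopoulos and Pafis \cite{BGP}, together with the solution of the slicing problem by Klartag and Lehec \cite{KL}. It is noted in \cite{BGP} that such a bound puts exponentially many independent random points in convex position, and we transfer this observation to lattices.

Section~\ref{sec_def} fixes the notation. Section~\ref{sec_ess} reduces the lower bounds to counting essential points. Sections~\ref{sec_quad}--\ref{sec_ex} prove the statements 1)--4) in turn.

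\section{Definitions and notation}\label{sec_def}

We write $|x|$ for the standard Euclidean norm, $\#X$ for the cardinality of $X$, and $\cone X$, $\conv X$ for its conic and convex hulls. Put $B_\rho=\{x\in\RR^n:|x|\le\rho\}$ and $D_\rho=B_\rho\cap\ZZ^n$.

For $D\subseteq\RR^n$, $f:D\to\RR$ and $y\in D$, let
$$
K_f(y)=y+\cone\{y-x:~x\in D,~f(x)\le f(y)\}.
$$
As in \cite{JOGO,VGZC}, we consider the condition
$$
f(z)\ge f(y)\qquad\text{for all } y\in D,\ z\in K_f(y)\cap D.
$$
A function satisfying it is \emph{convic} if $D=\RR^n$, and \emph{discrete convic} if $D$ is discrete. Convex functions and quasiconvex polynomials are convic, and convic functions have convex sublevel sets \cite{JOGO}. The condition is preserved by affine changes of variables and by restriction to a subset. A function is \emph{without ties} on a set if it is injective there.

Given $x,y\in D_\rho$, the \emph{comparison oracle} tells whether $f(x)\le f(y)$. Given $x\in D_\rho$, the \emph{$0$-order oracle} returns $f(x)$. An algorithm is \emph{correct} if it returns a minimum point of every discrete convic function on $D_\rho$. A randomized algorithm must do so with probability at least $2/3$.

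For $f$ discrete convic on $D_\rho$, let $C_\rho(f)$ be the least number of comparisons made on $f$ by a correct deterministic algorithm. A function with a larger domain is first restricted to $D_\rho$.

To bound $C_\rho(f)$ from above we use chains. A sequence $p_1,\dots,p_N$ of distinct integer points is a \emph{covering chain} if
\begin{equation}\label{eq_chain}
\ZZ^n\subseteq\bigcup_{j=1}^N\bigl(p_j+\cone\{p_j-p_i:~i\le j\}\bigr).
\end{equation}
Suppose that such a chain lies in $D_\rho$. Every discrete convic function on $D_\rho$ that does not decrease along the chain has a minimum at $p_1$. Thus a correct algorithm may compare consecutive points of the chain, return $p_1$ if all the answers are ``$\le$'', and otherwise search exhaustively. It follows that
\begin{equation}\label{eq_upper}
f(p_1)\le\dots\le f(p_N)\quad\Longrightarrow\quad C_\rho(f)\le N-1 .
\end{equation}

\section{The essential points}\label{sec_ess}

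Let $f$ be discrete convic on $D$. We call $z\in D$ \emph{essential} if $z\notin K_f(y)$ for every $y\in D\setminus\{z\}$. A point that is essential on $\ZZ^n$ stays essential on each $D_\rho$ containing it.

\begin{lemma}\label{lem_ess}
Let a discrete convic function $f$ on $D_\rho$ have $N$ essential points. On the input $f$, a correct deterministic algorithm makes at least $N-1$ calls, and a correct randomized algorithm makes at least $2N/3-1$ calls in expectation. This holds both for the comparison oracle and for the $0$-order oracle.
\end{lemma}

\begin{proof}
For an essential point $z$, let $f_z$ agree with $f$ outside $z$, and put $f_z(z)=\min f-1$. We check that $f_z$ is discrete convic. The condition at $y=z$ is trivial. Let $y\ne z$ and $G=K_f(y)-y$. A violation at $y$ is a point $w$ with $f_z(w)<f(y)$ and
$$
w-y=g+s(y-z),\qquad g\in G,\quad s\ge0 .
$$
If $w=z$, then $(1+s)(z-y)=g\in G$. If $w\ne z$, then $f(w)<f(y)$. Hence $y-w\in G$, and $s>0$ because $f$ is discrete convic. This gives $s(z-y)=g+(y-w)\in G$. In both cases $z\in K_f(y)$, a contradiction.

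One call distinguishes $f$ from $f_z$ for at most one $z$. For the $0$-order oracle this is clear. The answer $f(x)\le f(y)$ can change only if $z=y$, and the answer $f(x)>f(y)$ only if $z=x$.

The only minimum point of $f_z$ is $z$. So a deterministic run on $f$ contains a distinguishing call for every essential $z$ other than its output. For a randomized algorithm, let $p_z$ be the probability of the output $z$ on $f$. Running it on $f$ and $f_z$ with the same random bits, we see that the run on $f$ contains a call distinguishing $f_z$ with probability at least $2/3-p_z$. It remains to sum over $z$.
\qed
\end{proof}

The next lemma gives the limit of this argument.

\begin{lemma}\label{lem_mod3}
A discrete convic function on $D_\rho$ has at most $3^n$ essential points.
\end{lemma}

\begin{proof}
Let $z$ and $z+3v$ lie in $D_\rho$, where $v\in\ZZ^n\setminus\{0\}$. If $f(z+2v)\le f(z+v)$, then $z\in K_f(z+v)$. Otherwise $z+3v\in K_f(z+2v)$. So each coset of $3\ZZ^n$ contains at most one essential point.
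\qed
\end{proof}

The following fact is a form of the theorem of Richter and Wong on concave utilities \cite{RW}. We include the short proof.

\begin{lemma}\label{lem_convex}
For a discrete convic function $f$ on a finite set $D$, there is a convex function $F:\RR^n\to[0,\infty)$ such that $F(x)\le F(y)\Leftrightarrow f(x)\le f(y)$ for all $x,y\in D$.
\end{lemma}

\begin{proof}
Let $M_1\subset\dots\subset M_k=D$ be the distinct nonempty sublevel sets of $f$. Take $j\ge2$ and $y\in M_j\setminus M_{j-1}$. No point $z\in M_{j-1}$ lies in $K_f(y)$. By Farkas' lemma, for each such $z$ some linear form is nonpositive on $M_j-y$ and negative at $z-y$. A suitable multiple $l_y$ of the sum of these forms satisfies $l_y(x-y)\le0$ on $M_j$ and $l_y(x-y)\le-1$ on $M_{j-1}$.

Put $F_1=0$. For $j\ge2$ choose $T_j>\max_DF_{j-1}$ and put
$$
F_j(x)=\max\Bigl\{F_{j-1}(x),\ \max_{y\in M_j\setminus M_{j-1}}T_j\bigl(1+l_y(x-y)\bigr)\Bigr\}.
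$$
Then $F_j=F_{j-1}$ on $M_{j-1}$ and $F_j=T_j$ on $M_j\setminus M_{j-1}$. Take $F=F_k$.
\qed
\end{proof}

\begin{note}
By Lemma~\ref{lem_convex}, a comparison algorithm that minimizes all restrictions of convex functions to $D_\rho$ is already correct in our sense. A promise of convexity therefore does not change $C_\rho(f)$.
\end{note}

\section{The quadratic case}\label{sec_quad}

Fix a dot product $(x,y)$ on $\RR^n$ and let $\|x\|=\sqrt{(x,x)}$. A differentiable function $F$ has \emph{condition number at most $\kappa$} in this norm if, after multiplication by a positive constant,
\begin{equation}\label{eq_kappa}
\frac12\|u\|^2\le F(x+u)-F(x)-F'(x)u\le\frac\kappa2\|u\|^2\qquad(x,u\in\RR^n).
\end{equation}
A positive definite quadratic function has $\kappa=1$ in the norm that it defines.

For a function $F$ on $\RR^n$ and a real number $m>1$, put
$$
W_m(F)=\{z\in\RR^n:~F(z)\le F(z+mv)\text{ for all }v\in\ZZ^n\}.
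$$
These are the minimum points of $F$ on the cosets of $m\ZZ^n$.

\begin{lemma}\label{lem_dil}
Let $F$ satisfy \eqref{eq_kappa}, and let $m>1$ satisfy
\begin{equation}\label{eq_m}
(\kappa m-1)\bigl(\kappa(m-1)^2-1\bigr)<2m .
\end{equation}
Then every $z\in W_m(F)\cap\ZZ^n$ is essential for the restriction of $F$ to $\ZZ^n$.
\end{lemma}

\begin{proof}
Suppose not. Then for some integer point $y\ne z$ we have
$$
u:=z-y=\sum_i\lambda_iv_i,\qquad\lambda_i\ge0,\quad v_i\in\ZZ^n,\quad F(y-v_i)\le F(y).
$$
By \eqref{eq_kappa},
\begin{gather*}
0\ge F(y-v_i)-F(y)\ge-F'(y)v_i+\frac12\|v_i\|^2,\\
0\le F(z-mv_i)-F(z)\le-mF'(z)v_i+\frac{\kappa m^2}2\|v_i\|^2 .
\end{gather*}
Hence $F'(z)v_i\le\kappa m\,F'(y)v_i$. This inequality is linear in $v_i$, so it holds for $u$ too.

Put $a=F'(y)u/\|u\|^2$. Adding the left inequalities of \eqref{eq_kappa} for the steps from $y$ to $z$ and from $z$ to $y$, we get $F'(z)u\ge(a+1)\|u\|^2$. Therefore
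\begin{equation}\label{eq_a1}
(\kappa m-1)\,a\ge1 .
\end{equation}
Since $u\in\ZZ^n$ and $z\in W_m(F)$, we also have $F(y+u)\le F(y-(m-1)u)$. Applying \eqref{eq_kappa} at $y$ to both sides gives
$$
a+\frac12\le-(m-1)a+\frac\kappa2(m-1)^2,
$$
that is, $2ma\le\kappa(m-1)^2-1$. Together with \eqref{eq_a1}, this contradicts \eqref{eq_m}.
\qed
\end{proof}

Up to an additive constant, a positive definite quadratic function has the form $q(x)=\|x-t\|^2$ with $t\in\RR^n$. The Voronoi cell of $\ZZ^n$ in this norm is the polytope
$$
V=\{x\in\RR^n:~2(x,u)\le\|u\|^2\text{ for all }u\in\ZZ^n\},
$$
and $W_m(q)=t+mV$. Denote
$$
S=(t+3V)\cap\ZZ^n .
$$

The next lemma shows that comparisons within $S$ exclude all other integer points.

\begin{lemma}\label{lem_cover}
Every $z\in\ZZ^n$ can be written as $z=y+\sum_{i=1}^k(y-x_i)$, where $k\ge0$, the points $y,x_1,\dots,x_k$ lie in $S$, and $q(x_i)\le q(y)$ for all $i$.
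\end{lemma}

\begin{proof}
Among all decompositions $z=y+v_1+\dots+v_k$ with $k\ge0$, $y\in\ZZ^n$ and $v_i\in\ZZ^n\setminus\{0\}$, choose one of least cost
$$
\|y-t\|^2+2\sum_{i=1}^k\|v_i\|^2 .
$$
It exists, since only finitely many decompositions cost at most $q(z)$. Zero summands do not affect the cost, so they may be allowed in competing decompositions. Let $u\in\ZZ^n$.

Replace $y$ by $y-u$ and add the summand $u$. The cost does not decrease, so $2(y-t,u)\le3\|u\|^2$. Hence $y\in t+3V$.

Next, replace $y$ by $y-u$ and $v_i$ by $v_i+u$. This gives
\begin{equation}\label{eq_exch}
2(y-2v_i-t,\,u)\le3\|u\|^2 .
\end{equation}
Hence $y-2v_i\in t+3V$. By convexity, the midpoint $x_i=y-v_i$ lies in $S$. Finally, \eqref{eq_exch} with $u=-v_i$ reads $2(y-t,v_i)\ge\|v_i\|^2$, which is the inequality $q(x_i)\le q(y)$.
\qed
\end{proof}

\begin{theorem}\label{th_quad}
Let $q(x)=\|x-t\|^2$ for an arbitrary Euclidean norm, and let $t+3V\subseteq B_\rho$. If $q$ is without ties on $D_\rho$, then its set of essential points is $S$, and
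$$
C_\rho(q)=3^n-1 .
$$
\end{theorem}

\begin{proof}
The set $S\subseteq D_\rho$ consists of the minimum points of $q$ on the cosets of $3\ZZ^n$ in $\ZZ^n$. As there are no ties, $\#S=3^n$.

If a point $z\in S$ lay on the boundary of $t+3V$, then $q(z-3u)=q(z)$ for some integer $u\ne0$, and $z-3u$ would be a second point of $S$ in the same coset. So each $z\in S$ lies in $t+mV$ for some $m\in(1,3)$. For $\kappa=1$, the condition \eqref{eq_m} reduces to $m^2(m-3)<0$. By Lemma~\ref{lem_dil}, all points of $S$ are essential, and by Lemma~\ref{lem_mod3} there are no others. Lemma~\ref{lem_ess} gives $C_\rho(q)\ge3^n-1$.

By Lemma~\ref{lem_cover}, the points of $S$, listed by increasing $q$, form a covering chain. The opposite inequality follows from \eqref{eq_upper}.
\qed
\end{proof}

\begin{note}
For a fixed norm, $q$ is without ties for all $t$ outside a countable union of hyperplanes. By Lemma~\ref{lem_mod3}, each of these functions has as many essential points as a discrete convic function can have.
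\end{note}

\section{The translates of a function}\label{sec_shift}

Lemma~\ref{lem_dil} has an analogue for polynomials, in which the degree takes the place of the condition number.

\begin{lemma}\label{lem_poly}
Let $F$ be a quasiconvex polynomial of degree $d$ with bounded sublevel sets, and let $1<m\le1+d^{-2}$. Then every $z\in W_m(F)\cap\ZZ^n$ is essential for the restriction of $F$ to $\ZZ^n$.
\end{lemma}

\begin{proof}
Suppose that $u=z-y=\sum_i\lambda_i(y-x_i)\ne0$, where $y\in\ZZ^n$, $\lambda_i\ge0$ and $F(x_i)\le F(y)$. The polynomial $\phi(s)=F(y+su)$ is quasiconvex and tends to $+\infty$ in both directions. So it strictly decreases up to some point $s_0$ and strictly increases afterwards.

Put $\sigma=\sum_i\lambda_i>0$. The point $y-u/\sigma$ is a convex combination of the $x_i$. Hence $\phi(-1/\sigma)\le\phi(0)$, and $s_0<0$. Since $z\in W_m(F)$, we have $\phi(1-m)\ge\phi(1)$. Thus there is $s_1\in[1-m,s_0)$ with $\phi(s_1)=\phi(1)$.

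On the interval $[s_1,1]$, whose length exceeds $1$, the values of $\phi$ fill an interval of length $h=\phi(1)-\phi(s_0)>0$. Markov's inequality for the derivative of a polynomial gives $|\phi'|\le d^2h$ on $[s_1,1]$. Therefore
$$
h=\phi(s_1)-\phi(s_0)\le d^2h\,(s_0-s_1)<d^2h\,(m-1)\le h,
$$
a contradiction.
\qed
\end{proof}

\begin{theorem}\label{th_shift}
Write $F_t(x)=F(x+t)$. The following statements hold for all sufficiently large $\rho$, depending on $F$ and $m$.
\begin{enumerate}
\item[\rm 1)] If $F$ has condition number at most $2$, then $C_\rho(F)\ge2^n-1$.
\item[\rm 2)] If $F$ has condition number at most $\kappa$ and $m>1$ satisfies \eqref{eq_m}, then
\begin{equation}\label{eq_mean}
\int_{[0,1)^n}C_\rho(F_t)\,dt\ge m^n-1 .
\end{equation}
\item[\rm 3)] If $F$ is a quasiconvex polynomial of degree $d$ with bounded sublevel sets, then \eqref{eq_mean} holds with $m=1+d^{-2}$.
\end{enumerate}
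\end{theorem}

\begin{proof}
In all three cases $F$ is continuous and has bounded sublevel sets. So $W_m(F)$ is closed and meets every coset of $m\ZZ^n$ in $\RR^n$. It is bounded, because $F\le\max_{[0,m]^n}F$ on it. Choose $\rho$ with $W_m(F)-[0,1]^n\subseteq B_\rho$.

For 1), take $m=2$. Then \eqref{eq_m} holds, since $(2\kappa-1)(\kappa-1)\le3<4$. The set $W_2(F)$ contains at least $2^n$ integer points, and we apply Lemmas~\ref{lem_dil} and~\ref{lem_ess}.

For 2) and 3), Lemmas~\ref{lem_dil}, \ref{lem_poly} and~\ref{lem_ess} give
$$
C_\rho(F_t)\ge\#\bigl((\ZZ^n+t)\cap W_m(F)\bigr)-1 .
$$
The left side is measurable in $t$, as it depends only on the order induced on $D_\rho$. The integral of the right side is $\vol W_m(F)-1\ge m^n-1$.
\qed
\end{proof}

\begin{note}
The value $m=1+\kappa^{-1/2}$ always satisfies \eqref{eq_m}. Every $m\in(1,3)$ satisfies it when $\kappa$ is close enough to $1$, independently of $n$. So the base $3$ of Theorem~\ref{th_quad} is stable on average. Statement 1) covers all positive definite quadratic functions, with or without ties.
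\end{note}

\section{The random lattice}\label{sec_rand}

Now we drop all assumptions of smoothness and randomize the lattice as well as the translation. Let $\Lambda$ be a lattice of determinant $1$, distributed according to the invariant probability measure on $\mathrm{SL}_n(\RR)/\mathrm{SL}_n(\ZZ)$. Let $b$ be uniform in $\RR^n/\Lambda$. We call $L=\Lambda+b$ a \emph{random affine lattice}. Averaging over $b$ shows that, for a measurable $h\ge0$,
\begin{equation}\label{eq_palm}
\EE\sum_{y\in L}h(y,\Lambda)=\int_{\RR^n}\EE\,h(y,\Lambda)\,dy .
\end{equation}

We use two known facts. The first is Siegel's mean value theorem \cite{Siegel}: for $n\ge2$ and a bounded convex set $X$,
\begin{equation}\label{eq_siegel}
\EE\,\#\bigl(X\cap\Lambda\setminus\{0\}\bigr)=\vol X .
\end{equation}
The second concerns the half-space depth in a bounded convex set $K$ of positive volume,
$$
\varphi_K(y)=\inf\Bigl\{\frac{\vol(K\cap H)}{\vol K}:~H\text{ is a closed half-space},~y\in H\Bigr\}.
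$$
By \cite[Theorem~1.1]{BGP}, the mean of $\varphi_K$ over $K$ is at most $\exp(-c_1n/L_K^2)$ for $n\ge n_1$. Here $c_1>0$ and $n_1\ge2$ are absolute constants, and $L_K$ is the isotropic constant of $K$. By \cite{KL}, $L_K$ is bounded by an absolute constant. Hence there is an absolute $c_0>0$ with
\begin{equation}\label{eq_depth}
\frac1{\vol K}\int_K\varphi_K(y)\,dy\le e^{-c_0n}\qquad(n\ge n_1).
\end{equation}

\begin{lemma}\label{lem_position}
Let $n\ge n_1$, and let $K$ be a bounded convex set of volume $M=e^{c_0n/3}$. With probability at least $1-5/M$, the set $K\cap L$ has at least $M/2$ points, and none of them lies in the convex hull of the others.
\end{lemma}

\begin{proof}
Let $N=\#(K\cap L)$. Note that $L=y+\Lambda$ for every $y\in L$. By \eqref{eq_palm} and \eqref{eq_siegel}, $\EE N=M$ and $\EE N(N-1)=M^2$. So $N$ has variance $M$, and by Chebyshev's inequality $N<M/2$ has probability at most $4/M$.

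Call $y\in K$ \emph{bad} if it lies in the convex hull of $K\cap(y+\Lambda)\setminus\{y\}$. Then every closed half-space $H$ containing $y$ contains a point of this set. For fixed $y$ and $H$, the latter event has probability at most $\vol(K\cap H)$, by \eqref{eq_siegel}. Thus a fixed $y$ is bad with probability at most $M\varphi_K(y)$. By \eqref{eq_palm} and \eqref{eq_depth}, the expected number of bad points in $K\cap L$ is at most $M^2e^{-c_0n}=1/M$.
\qed
\end{proof}

\begin{theorem}\label{th_rand}
There are absolute constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, and let $F$ be a convic function on $\RR^n$ whose sublevel sets are bounded and whose minimum points form a set of measure zero. Write a random affine lattice as $L=A\ZZ^n+b$, with any choice of the basis $A$, and put $f(x)=F(Ax+b)$. Then, with probability at least $1-e^{-cn}$,
$$
C_\rho(f)\ge e^{cn}\qquad\text{for all sufficiently large }\rho .
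$$
\end{theorem}

\begin{proof}
Every level set $\{F=s\}$ has measure zero. For the minimum value this is assumed. Let $F(y)=s>\inf F$. If $y$ were interior to the convex set $\{F\le s\}$, then $K_F(y)=\RR^n$, and $y$ would be a minimum point. So this level set lies in the boundary of a convex set.

Consequently, $s\mapsto\vol\{F\le s\}$ is a continuous function, with limits $0$ and $\infty$ at $-\infty$ and $+\infty$. Choose $s$ so that $K=\{F\le s\}$ has volume $M=e^{c_0n/3}$.

Suppose that the event of Lemma~\ref{lem_position} occurs. We show that each $z\in K\cap L$ is essential for the restriction of $F$ to $L$. Otherwise
$$
z=y+\sum_i\lambda_i(y-x_i),\qquad\lambda_i\ge0,
$$
where $y\in L\setminus\{z\}$, $x_i\in L\setminus\{y\}$ and $F(x_i)\le F(y)$. Since $F$ is convic, $F(y)\le F(z)\le s$. So $y$ and all the $x_i$ lie in $K$. But
$$
y=\frac{z+\sum_i\lambda_ix_i}{1+\sum_i\lambda_i}
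$$
is then a convex combination of other points of $K\cap L$, a contradiction.

Thus $f$ has at least $M/2$ essential points on $\ZZ^n$. Once $B_\rho$ contains them, Lemma~\ref{lem_ess} gives $C_\rho(f)\ge M/2-1$. It remains to take $c=c_0/4$ and $n_0$ large.
\qed
\end{proof}

\begin{note}\label{note_simplex}
Theorem~\ref{th_rand} fails if comparisons at arbitrary real points are allowed. Let $F$ be a maximum of $n+1$ affine functions with bounded sublevel sets, as in integer programming over a simplex. Let $x^*$ minimize $F$ on $L$. Almost surely $P=\{F\le F(x^*)\}$ is a full-dimensional simplex, and it has no interior point in $L$.

The function $F$ takes the same value at $x^*$, at the vertices of $P$ and at the barycenters of its facets. A cycle of at most $2n+3$ comparisons proves this. For any convic function with these equalities, the cone at the barycenter of a facet contains the closed half-space beyond that facet. These half-spaces cover $L$, so the optimality of $x^*$ follows. At lattice points, the same input needs $e^{cn}$ comparisons with probability at least $1-e^{-cn}$.
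\end{note}

\section{The short chain construction}\label{sec_ex}

Ties can make a certificate short, as in Note~\ref{note_simplex}. In view of Theorems~\ref{th_quad}--\ref{th_rand}, one might expect every strictly convex function without ties to be exponentially hard. We show that this is false. The idea is to enclose the minimum point in a cylinder with an irrational direction. Then integer points come arbitrarily close to the facets of the cylinder, and the cones at these points are almost half-spaces.

\begin{lemma}\label{lem_chain}
For $n\ge4$ there is a covering chain of $2n+5$ points in which no point lies in the convex hull of its predecessors.
\end{lemma}

\begin{proof}
Write $x=(x',k)$, where $x'\in\RR^{n-1}$, and call $k$ the height of $x$. We identify $\RR^{n-1}$ with the points of height $0$. Put $w_i=e_i$ for $i<n$, $w_n=-(e_1+\dots+e_{n-1})$ and $\Delta=\conv\{w_1,\dots,w_n\}$. The barycentric coordinates with respect to $\Delta$ are
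$$
\beta_n(x')=\frac1n\Bigl(1-\sum_jx'_j\Bigr),\qquad\beta_i(x')=x'_i+\beta_n(x')\quad(i<n).
$$
At an integer point they differ by integers. So the only integer points of $\Delta$ are $0,w_1,\dots,w_n$. Fix $r>0$ such that $\Delta$ contains the $(n-1)$-dimensional ball of radius $r$ about $0$.

\emph{The two ends.} Consider the cones
$$
K_\pm=\pm e_n+\cone\{\pm e_n-w_i:~i\le n\}=\{(x',k):~\pm k\ge1,~-x'\in(|k|-1)\Delta\},
$$
and let $U=\ZZ^n\setminus(K_+\cup K_-)$. On $U$ we have $|k|\le1+|x'|/r$.

\emph{The cylinder.} Choose $\alpha\in\RR^{n-1}$ with $|\alpha|\le r/2$ and with the following two properties. The numbers $1,\alpha_1,\dots,\alpha_{n-1}$ are linearly independent over $\QQ$. Among the numbers $\gamma_i=\beta_i(\alpha)-1/n$, at least two are positive and at least two are negative. The map $\alpha\mapsto\gamma$ is a linear isomorphism onto $\{\gamma:\sum_i\gamma_i=0\}$ and $n\ge4$, so there are arbitrarily small such $\alpha$. Put
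$$
\pi(x)=x'+k\alpha,\qquad\ell_i(x)=\beta_i(\pi(x))=\beta_i(x')+k\gamma_i,\qquad Z=\pi^{-1}(\Delta).
$$
The affine functions $\ell_i$ sum to $1$, and $Z=\{x:\ell_i(x)\ge0\text{ for all }i\}$. Note that $\pm e_n\in Z$.

For $x\in U$ we have $|x'|\le|\pi(x)|+|k|\,r/2\le|\pi(x)|+r/2+|x'|/2$. Hence
\begin{equation}\label{eq_proper}
|x'|\le2|\pi(x)|+r,\qquad|k|\le2+2|\pi(x)|/r\qquad(x\in U).
\end{equation}
We claim that, if $\alpha$ is small enough,
\begin{equation}\label{eq_inside}
U\cap Z=\{0,w_1,\dots,w_n\}.
\end{equation}
Let $x\in U\cap Z$. By \eqref{eq_proper}, $|k|$ is bounded independently of $\alpha$. The integer point $x'$ is within distance $|k||\alpha|$ of $\Delta$, so for small $\alpha$ it lies in $\Delta$. If $x'=0$, then $k=0$, since the other integer points of the axis lie in $K_+\cup K_-$. If $x'=w_j$ and $k\ne0$, then $\ell_i(x)=k\gamma_i<0$ for some $i\ne j$, which is impossible. This proves \eqref{eq_inside}. Fix such an $\alpha$.

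\emph{The facets.} For $z\in U\setminus Z$ put $s(z)=-\min_i\ell_i(z)>0$. All the $\ell_j(z)$ lie between $-s(z)$ and $1+ns(z)$. By \eqref{eq_proper}, $|z|$ is at most a constant multiple of $1+s(z)$. In particular, $s(z)\le1$ for only finitely many $z\in U\setminus Z$. So there is $T$ with
$$
1+|z|+\max_j|\ell_j(z)|\le T\,s(z)\qquad(z\in U\setminus Z).
$$
Choose $\delta>0$ with $(2T+1)\delta<1/n$. By Kronecker's theorem, $\pi(\ZZ^n)$ is dense in $\RR^{n-1}$. Hence there are $y_1,\dots,y_n\in\ZZ^n$ with
$$
-\delta<\ell_i(y_i)<0,\qquad\ell_j(y_i)>1/n\quad(j\ne i).
$$
Put $R=1+2\max_i|y_i|$. The density persists if we use only heights above, or only heights below, a given number. So we can choose $u_+,u_-\in Z\cap\ZZ^n$ with heights $k_+\ge R/\delta$ and $k_-\le-R/\delta$.

Take $z\in U\setminus Z$ and an index $i$ with $\ell_i(z)=-s(z)$. Put
$$
\lambda=\frac{2\delta}{s(z)},\qquad p=\frac{y_i-\lambda z}{1-\lambda}.
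$$
Each of the numbers $\lambda$, $\lambda|z|$, $\lambda|\ell_j(z)|$ is at most $2T\delta<1/4$. Therefore $|p|\le R$, and
\begin{gather*}
(1-\lambda)\ell_i(p)=\ell_i(y_i)+2\delta>\delta,\\
(1-\lambda)\ell_j(p)>1/n-2T\delta>\delta\quad(j\ne i).
\end{gather*}

Suppose that the height $h$ of $p$ is nonnegative; the other case is the same with $u_-$ in place of $u_+$. Put $\theta=h/k_+\in[0,\delta]$ and $\theta_j=\ell_j(p)-\theta\,\ell_j(u_+)$. Since $\ell_j(u_+)\le1$, all the $\theta_j$ are nonnegative, and their sum is $1-\theta$. The points $p$ and $\theta u_++\sum_j\theta_jw_j$ have the same height and the same values of all the $\ell_j$, so they coincide. Thus $p$ is a convex combination of $w_1,\dots,w_n,u_+,u_-$, and
\begin{equation}\label{eq_outside}
z=y_i+\frac{1-\lambda}\lambda\,(y_i-p)\in y_i+\cone\bigl\{y_i-x:~x\in\{w_1,\dots,w_n,u_+,u_-\}\bigr\}.
\end{equation}

\emph{The chain.} Consider the sequence
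$$
0,\ w_1,\dots,w_n,\ e_n,\ -e_n,\ u_+,\ u_-,\ y_1,\dots,y_n .
$$
It satisfies \eqref{eq_chain}, by the definition of $U$, \eqref{eq_inside} and \eqref{eq_outside}. Each $w_i$ is a vertex of $\Delta$, and its predecessors are other points of $\Delta$. Each of $e_n,-e_n,u_+,u_-$ is separated from its predecessors by its height. Finally, $\ell_i$ is negative at $y_i$ and nonnegative at all the other points of the sequence.
\qed
\end{proof}

\begin{theorem}\label{th_ex}
For every $n\ge4$ there is a strictly convex function $F$ on $\RR^n$, with bounded sublevel sets and without ties on $\ZZ^n$, such that $C_\rho(F)\le2n+4$ for all sufficiently large $\rho$. On the other hand, $C_\rho(f)\ge n$ for every $\rho\ge1$ and every discrete convic function $f$ on $D_\rho$.
\end{theorem}

\begin{proof}
Let $p_1,\dots,p_{2n+5}$ be the chain of Lemma~\ref{lem_chain}. The function $p_j\mapsto j$ is discrete convic on this finite set, since a violation at $p_j$ would express $p_j$ as a convex combination of its predecessors. By Lemma~\ref{lem_convex}, some convex function $F_0\ge0$ strictly increases along the chain. For a small $\varepsilon>0$ the same is true of
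$$
F(x)=F_0(x)+\varepsilon|x-t|^2
$$
whenever $|t|\le1$. For $t$ outside a countable union of hyperplanes, $F$ is without ties on $\ZZ^n$. The upper bound follows from \eqref{eq_upper}.

Now suppose that a correct algorithm makes fewer than $n$ comparisons on $f$. Choose a nonzero linear form $g$ with $g(x)=g(y)$ for every compared pair $x,y$. For large $T$, each of the functions $f\pm Tg$ orders $D_\rho$ first by $\pm g$ and then by $f$.

Both functions are discrete convic. We check this for the plus sign. Let $z=y+\sum_i\lambda_i(y-x_i)$, where $\lambda_i>0$ and $(f+Tg)(x_i)\le(f+Tg)(y)$. Then $g(z)\ge g(y)$. In the case of equality, $g(x_i)=g(y)$ for all $i$. Hence $f(x_i)\le f(y)$, and so $f(z)\ge f(y)$.

On both functions the algorithm receives the same answers as on $f$. So its output both minimizes and maximizes $g$ on $D_\rho$. This is impossible, since $D_\rho$ contains $0,e_1,\dots,e_n$.
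\qed
\end{proof}

\begin{note}
If $A$ is close to the identity and $b$ is close to $0$, then $F(Ax+b)$ still increases along the chain. Hence, for this $F$ and large $n$, the exceptional event in Theorem~\ref{th_rand} has positive probability. We do not know whether Theorem~\ref{th_rand} remains true when the lattice is fixed and only the translation $b$ is random.
\end{note}

\end{document}
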